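# The Price of Rank in Stochastic Variational Inference: Matching Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhatia, Kuang, Ma and Wang (2022) fit a Gaussian with isotropic plus rank-$p$ precision by a stochastic power method. In dimension $d$, after $\Pi$ gradient evaluations, they bound its normalized optimization error by $(pd/\Pi)^{1/3}$. We ask whether this error really has to grow with the rank. For their update it does not: the rate is $\sqrt{d/\Pi}$ up to logarithms, whatever the rank. For the best algorithm it does. On smooth, strongly log-concave posteriors, an update based on Hessian–vector products attains $\sqrt{p/\Pi}$ up to logarithms, and no algorithm with a budget polynomial in $p$ does better. The upper bounds follow from a convergence theorem for products of independent random matrices that needs no eigengap and pays no factor for the rank. The same theorem gives a gap-free guarantee for streaming $k$-PCA with general matrix updates, a case that recent work left open for $k>1$.

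## 1 Introduction

A user of variational inference must decide how rich the approximating family should be. For Gaussian families, a convenient measure of richness is the rank of the correction made to a simple precision matrix. A larger rank captures more of the posterior, and one expects it to be harder to fit.

Bhatia, Kuang, Ma and Wang (2022), hereafter BKMW, express this expectation as an error bound with two terms. One falls with the rank and the other rises, so balancing them recommends a rank for each budget. An upper bound, however, cannot show that rank has a price. Is the rising term a property of the inference problem, of the algorithm, or only of the analysis? This paper separates the three.

### 1.1 Main ideas

Let the posterior be proportional to $e^{-\psi}$ on $\mathbb R^d$, with $\alpha I\preceq\nabla^2\psi\preceq LI$. The basic routine of BKMW samples from a fixed Gaussian and fits a rank-$p$ model to $\mathcal N(0,H^{-1})$, where $H$ is the mean Hessian under the sampling law. For a centered Gaussian posterior, this target is the posterior itself.

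Write $\alpha+\lambda_1\ge\dots\ge\alpha+\lambda_d$ for the eigenvalues of $H$, and set $\tau_p=\alpha^{-1}\sum_{k\le p}\lambda_k$. The *optimization error* $\mathcal E$ is the KL divergence of the fit to the target, minus the smallest divergence possible at rank $p$. For fixed $L/\alpha$, the optimization term in the bound of BKMW is of order $(pd/\Pi)^{1/3}\tau_p$. Below, $\widetilde O$ hides logarithmic factors.

**Informal version of Theorems 2 and 3.** From a random start, the update of BKMW achieves
$$
\mathcal E=\widetilde O\big(\sqrt{d/\Pi}\big)\,\tau_p .
$$
For $p\le d/8$, no schedule of batch sizes improves this rate, even on Gaussian posteriors.

**Informal version of Theorems 2 and 4.** With Hessian–vector products, the same iteration achieves
$$
\mathcal E=\widetilde O\big(\sqrt{p/\Pi}\big)\,\tau_p .
$$
For $d\ge 2p$ and budgets polynomial in $p$, every algorithm has $\mathcal E\gtrsim\sqrt{p/\Pi}\,\tau_p$ on some posterior with $L/\alpha\le3$.

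Rank therefore has an intrinsic price. The update of BKMW hides it by paying the full-rank price at every rank.

The main step is to control the noise over a whole run. Bounding it separately at each iteration ignores cancellation in time, which is the source of the exponent $1/3$. We instead propagate the small eigendirections forward from the first iteration and the large ones backward from the last. After a Fourier factorization in time, all the noise enters through one sum of independent random matrices. Our bound on its norm does not depend on how many directions are being learned.

**Related work.** Spantini et al. (2015) characterize optimal low-rank approximations of Gaussian posteriors. Miller et al. (2017) and Modi et al. (2024) develop low-rank variational algorithms. Park et al. (2026) prove lower bounds in the condition number for Gaussian variational inference. Our concern is the dependence on rank and budget.

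Hardt and Price (2014) and Balcan et al. (2016) analyze the noisy power method one step at a time, and BKMW build on their analyses. For Oja's algorithm, Allen-Zhu and Li (2017) and Liang (2021) obtain gap-free rates with rank-one updates $xx^\top$. Huang, Niles-Weed and Ward (2021) allow general updates but need an eigengap. Gu et al. (2026) remove both restrictions for one eigenvector and leave the case of several open. Variational inference needs that case, since its updates are nonsymmetric or of full rank. Theorem 1 covers it under variance and moment bounds on the updates.

Several of our tools are borrowed. The forward–backward representation comes from the theory of exponential dichotomies (Coppel, 1978). The factorization in time is a version of the classical one behind the logarithmic norm of triangular truncation (Mathias, 1993). The lower bound uses the Gaussian conditioning argument of Simchowitz et al. (2018). Zhou and Suzuki (2026) also use tensor features to simulate derivative queries by Gaussian measurements, in a lower bound for sampling.

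**This paper.** Section 2 describes the algorithm, and Section 3 gives the general convergence theorem. Section 4 derives the rates of the two updates. Section 5 gives the lower bound for all algorithms. Proofs are in the supplementary materials.

## 2 Stochastic Optimization of Low-Rank Inferential Models

Throughout, $\psi\in C^2(\mathbb R^d)$ satisfies $\alpha I\preceq\nabla^2\psi\preceq LI$, and $\kappa=L/\alpha$. The letters $C$ and $c$ denote positive absolute constants, and $\|\cdot\|$ is the operator norm.

A *query* at $(\theta,u)$ returns $\psi(\theta)$, $\nabla\psi(\theta)$ and $\nabla^2\psi(\theta)u$. The last of these is the limit of the gradient difference that BKMW use to estimate eigenvalues. The budget $\Pi$ counts queries.

Write $q_A=\mathcal N(0,A^{-1})$. The rank-$p$ inferential model is
$$
\mathcal Q_p=\{q_A:\ A\succ0,\ \operatorname{rank}(A-\alpha I)\le p\}.
$$
Fix a sampling precision $\Omega\succ0$ with condition number $\kappa_\Omega$. Let
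$$
H=H(\Omega)=\mathbb E_{\theta\sim q_\Omega}\nabla^2\psi(\theta),
$$
with eigenvalues $h_k=\alpha+\lambda_k$ in decreasing order. For $q\in\mathcal Q_p$, define
$$
\mathcal E_H(q)=\mathrm{KL}(q\,\|\,q_H)-\min_{q'\in\mathcal Q_p}\mathrm{KL}(q'\,\|\,q_H).
$$

**Estimating the mean Hessian.** A sample $\theta\sim q_\Omega$ gives two unbiased estimates of $H$.

- The *Stein estimate* is $\widehat A=\nabla\psi(\theta)\theta^\top\Omega$. Applying it to any number of vectors costs one query.
- The *Hessian estimate* is $\widehat A=\nabla^2\psi(\theta)$. Applying it to $p$ vectors costs $p$ queries.

**Algorithm 1.**

1. Draw $U_0\in\mathbb R^{d\times p}$ uniformly among matrices with orthonormal columns.
2. For $t=1,\dots,T$, let $A_t$ be the average of $N$ fresh estimates $\widehat A_{t,j}$, and set $U_t=\mathrm{QR}(A_tU_{t-1})$.
3. Write $U_T=[u_1,\dots,u_p]$. Let $\hat r_k$ be the average of $u_k^\top\nabla^2\psi(\theta)u_k$ over $M$ fresh samples.
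4. Return $q_{\widehat\Omega}$, where $\widehat\Omega=\alpha I+\sum_k(\hat r_k-\alpha)u_ku_k^\top$.

With the Stein estimate, this is Algorithm 2 of BKMW with a random start. Its error can be read off from Rayleigh quotients. Put
$$
\phi(h)=\tfrac12\big(h/\alpha-1-\log(h/\alpha)\big).
$$

**Lemma 1.** *We have $\min_{q\in\mathcal Q_p}\mathrm{KL}(q\,\|\,q_H)=\sum_{j>p}\phi(h_j)$. For any orthonormal $u_1,\dots,u_p$ and any $\hat r_k>0$, with $r_k=u_k^\top Hu_k$,*
$$
\mathcal E_H(q_{\widehat\Omega})=\sum_{k\le p}\big[\phi(h_k)-\phi(r_k)\big]+\frac12\sum_{k\le p}\Big(\frac{r_k}{\hat r_k}-1-\log\frac{r_k}{\hat r_k}\Big). \tag{1}
$$

The proof is in Appendix B. Every member of $\mathcal Q_p$ has the form $q_{\widehat\Omega}$, and the second sum in (1) is nonnegative.

## 3 Convergence Analysis at Every Rank

We analyze steps 1 and 2 for arbitrary independent updates, which need not be symmetric.

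**Theorem 1.** *Let the $\widehat A_{t,j}$ be independent real $d\times d$ random matrices with a common symmetric mean $H\succeq0$, whose eigenvalues are $h_1\ge\dots\ge h_d$. Fix $\delta,\xi\in(0,1]$ and $k\le p$ with $h_k>0$. Suppose that $\ell\ge\log(8dNT/(\delta\xi))$ and $T\ge4\ell$, and that every $\Xi=\widehat A_{t,j}-H$ satisfies*
$$
\|\mathbb E\,\Xi\Xi^\top\|\le v,\qquad \|\mathbb E\,\Xi^\top\Xi\|\le v,\qquad (\mathbb E\|\Xi\|^\ell)^{1/\ell}\le b .
$$
*Suppose also that*
$$
N\ge C\left(\frac{vT\ell^3}{\xi^2h_k^2}+\frac{b\,\ell^2}{\xi h_k}\right). \tag{2}
$$

*(a) With probability at least $1-\delta$, every unit vector $x\in\operatorname{span}(u_1,\dots,u_k)$ satisfies $|Qx|\le\xi$. Here $Q$ projects onto the eigenspaces of $H$ with eigenvalues below $e^{-4\ell/T}h_k$.*

*(b) Suppose $\xi=1$ and (2) holds with $b\sqrt T$ in place of $b$. Then, with probability at least $1-\delta$, every such $x$ satisfies*
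$$
x^\top Hx\ge(1-5\ell/T)\,h_k .
$$

The proof is in Appendix A. Its central estimate shows in particular that the $k$th singular value of $A_T\cdots A_1$ is at least $h_k^T/2$, even when this is exponentially smaller than the first. Condition (2) involves $k$ only through $h_k$.

**Implications for streaming PCA.** Let $\widehat\Sigma_t$ be independent matrices with mean $\Sigma\succeq0$ and noise parameters $v,b$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\Sigma$. Oja's algorithm is the case $N=1$, $\widehat A_t=I+\eta\widehat\Sigma_t$.

For $0<\gamma\le\sigma_k$, choose $\eta$ so that $\eta/(1+\eta\sigma_k)=8\ell/(\gamma T)$. Part (a) then shows that
$$
T=\widetilde O\Big(\frac v{\gamma^2\xi^2}+\frac b{\gamma\xi}+\frac{\sigma_k}\gamma\Big)
\quad\text{samples give}\quad
\big\|\mathbf 1\{\Sigma\le\sigma_k-\gamma\}\,[u_1,\dots,u_k]\big\|\le\xi .
$$
The first two terms are those that the matrix Bernstein inequality gives for offline PCA.

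Part (b) also improves the rank-one case. For data with $|x|\le1$, take $\widehat A=\sigma_1I+xx^\top$, so that $v\le\sigma_1$ and $b\le1$. For $\gamma\le\sigma_1$, a total of $\widetilde O(\sigma_1/\gamma^2)$ samples gives $u_i^\top\Sigma u_i\ge\sigma_i-\gamma$ for all $i\le k$. Theorem 3 of Allen-Zhu and Li (2017) uses $\widetilde O(k/\gamma^2)$ samples for this guarantee.

## 4 Trade-offs under a Query Budget

### 4.1 Upper bounds

**Theorem 2.** *Let $\varepsilon,\delta\in(0,1)$ and $p\le d$. For suitable absolute constants $C_1,C_2$, set*
$$
\ell=C_1\log\frac{2d\kappa\kappa_\Omega}{\varepsilon\delta},\qquad T=\Big\lceil\frac{5\ell}\varepsilon\Big\rceil,\qquad M=\Big\lceil\frac{2\kappa}{\varepsilon\delta}\Big\rceil .
$$
*Run Algorithm 1 in either of the following ways.*

*(a) Use the Stein estimate with $N=\lceil C_2\kappa^2\kappa_\Omega\,dT\ell^3\rceil$, assuming $\mathbb E_{q_\Omega}\nabla\psi=0$.*

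*(b) Use the Hessian estimate with $N=\lceil C_2\kappa^2T\ell^3\rceil$.*

*Then, with probability at least $1-\delta$,*
$$
\mathrm{KL}(q_{\widehat\Omega}\,\|\,q_H)\le\underbrace{\sum_{j>p}\phi(h_j)}_{\text{approximation}}+\underbrace{\varepsilon\,\tau_p}_{\text{optimization}} . \tag{3}
$$
*For fixed $\delta$, the number of queries is $\widetilde O(\kappa^2\kappa_\Omega\,d/\varepsilon^2)$ in (a) and $\widetilde O(\kappa^2p/\varepsilon^2)$ in (b).*

The proof is in Appendix B and combines Theorem 1(b) with Lemma 1. The centering assumption in (a) says that the variational mean is already stationary. It holds for every even $\psi$, including centered Gaussians. The approximation term in (3) is exactly the best possible at rank $p$.

For a Gaussian posterior, extra rank cannot hurt the Stein update even on a single run. With the same samples and a nested start, adding a column leaves the earlier columns unchanged. Step 3 is exact with $M=1$. By Lemma 1, one more query then lowers the KL divergence by $\phi(r_{p+1})\ge0$.

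### 4.2 The Stein update pays for the dimension

**Theorem 3.** *Let $p\le d/8$ and $\Omega=I$. For every budget $\Pi$, there is a centered Gaussian posterior with $\kappa\le3$ that has the following property. For all deterministic batch sizes $N_1,\dots,N_T\ge p$ with $\sum_tN_t\le\Pi$, the Stein version of Algorithm 1 satisfies*
$$
\mathcal E_H(q_{\widehat\Omega})\ge\frac{\tau_p}{128}\min\left\{1,\sqrt{\frac{d\log(d/4p)}\Pi}\right\}
$$
*with probability at least $1/3$. The same statement holds if $U_0$ is fixed in advance.*

The proof is in Appendix B. It tracks the expected overlap with a planted eigenspace. A small batch destroys more overlap than the power step creates, and the budget allows too few large batches.

**Practical implications for choosing the rank.** With the Stein update, memory and arithmetic are the reasons to limit the rank, since the query bound is free of it. With the Hessian update, the rank should be balanced against the budget.

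Suppose that $\lambda_k/\alpha\asymp k^{-\beta}$ with $\beta>1/2$, and that $\kappa$ is fixed. Since $\phi(\alpha+\lambda)\le\lambda^2/(4\alpha^2)$, rank $p\asymp\nu^{-1/(2\beta-1)}$ makes the approximation term at most $\nu$. By (3), the following budgets give total error $O(\nu)$, up to logarithms.

| | BKMW | Theorem 2(b) |
|---|---|---|
| $\beta>1$ | $d\,\nu^{-3-1/(2\beta-1)}$ | $\nu^{-2-1/(2\beta-1)}$ |
| $1/2<\beta\le1$ | $d\,\nu^{-(3\beta+1)/(2\beta-1)}$ | $\nu^{-(2\beta+1)/(2\beta-1)}$ |

## 5 The Price of Rank for Non-Gaussian Posteriors

For a Gaussian posterior the Hessian estimate has no noise. Theorem 1 with $v=b=0$ and $N=1$ then gives the faster rate $\widetilde O(p/\Pi)$. We now show that for general posteriors the rate $\sqrt{p/\Pi}$ cannot be improved.

Let $\Omega_*$ be the precision of the best centered full-rank Gaussian approximation to the posterior. This is the benchmark that BKMW use in the non-Gaussian case.

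**Theorem 4.** *For each $s\ge1$ there are $c_s>0$ and $p_s$ such that the following holds. Let $\alpha=1$, $L=3$ and $I\preceq\Omega\preceq3I$, and suppose that*
$$
p\ge p_s,\qquad d\ge2p,\qquad p\le\Pi\le p^s .
$$
*Consider any randomized adaptive algorithm that makes at most $\Pi$ queries and returns $q\in\mathcal Q_p$. Then there is an even $\psi\in C^\infty$ with $I\preceq\nabla^2\psi\preceq3I$ on which, with probability at least $1/2$,*
$$
\mathcal E_H(q)\ge c_s\sqrt{p/\Pi}\;\tau_p
$$
*both for $H=H(\Omega)$ and for $H=\Omega_*$.*

The proof is in Appendix C. We hide a weak quadratic signal under a random homogeneous function built from high-degree tensors. This function has a bounded Hessian and almost no effect on the mean Hessian. Nevertheless, it limits each query to $O(pa^2)$ nats about a signal of strength $a$. Locating a $p$-dimensional subspace takes order $p^2$ nats.

For the target $H(\Omega)$, Theorems 2(b) and 4 determine the minimax optimization error up to logarithms in this range of parameters.

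**The outer iteration.** BKMW approach $\Omega_*$ by using each output as the next sampling precision. Assume, as they do, that $\nabla^2\psi\preceq\alpha I+\Psi$ with $L=\alpha+\|\Psi\|$. Assume also that $H(\cdot)$ is a $\rho$-contraction in the Bures–Wasserstein distance $d_W$ on $\{\alpha I\preceq\Omega\preceq LI\}$. Its fixed point is $\Omega_*$. With $\sigma_j$ denoting singular values, put
$$
B=\alpha^{-2}\sum_{j>p}\sigma_j(\Psi)^2+\varepsilon\,\alpha^{-1}\sum_{k\le p}\sigma_k(\Psi).
$$

Their argument now applies with Theorem 2(b) as the inner routine. The outputs stay between $\alpha I$ and $LI$. There, the KL divergence, $d_W^2/\alpha$ and the squared Frobenius distance divided by $\alpha^2$ are equivalent up to factors depending only on $\kappa$. Hence (3) gives
$$
d_W(\Omega_{i+1},\Omega_*)\le\rho\,d_W(\Omega_i,\Omega_*)+C_\kappa\sqrt{\alpha B}.
$$
The start $\Omega_0=\alpha I$ has $d_W^2(\Omega_0,\Omega_*)\le C_\kappa\alpha B/\varepsilon$. After $\lceil\log(1/\varepsilon)/(1-\rho)\rceil$ rounds, with a union bound over rounds, the divergence to $q_{\Omega_*}$ is at most $C_\kappa B/(1-\rho)^2$. For fixed $\kappa$, $\rho$ and confidence level, this takes $\widetilde O(p/\varepsilon^2)$ queries, against $\widetilde O(pd/\varepsilon^3)$ in their Theorem 3.

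## 6 Discussion

The trade-off between rank and budget proposed by BKMW exists, and its rate is $\sqrt{p/\Pi}$. It appears when the Hessian varies over the posterior and the algorithm queries only the directions it is fitting.

Some questions remain. We have not optimized the logarithms or the dependence on $\kappa$. The upper bounds keep the sampling law fixed within each run of Algorithm 1, and they assume pointwise strong convexity. For the benchmark $\Omega_*$, our upper bound loses a constant factor on the approximation term, so the matching statement is for $H(\Omega)$ only.

# Supplementary Materials

## A Proofs for the Convergence Analysis

Let $\Phi=A_T\cdots A_1$. For a threshold $h>0$, let $P$ project onto the eigenspaces of $H$ with eigenvalues at least $h$, and let $Q=I-P$. Define
$$
W=Q\quad\text{for part (a)},\qquad W=\sqrt T\,\big[(I-H/h)Q\big]^{1/2}\quad\text{for part (b)}.
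$$

**Lemma 2.** *Assume the hypotheses of the relevant part of Theorem 1, and fix $h\in[h_k/e,h_k]$. With probability at least $1-e^{-\ell}$, every $x_0\in\mathbb R^d$ and $x_T=h^{-T}\Phi x_0$ satisfy*
$$
|Px_0|\le|Px_T|+\tfrac\xi2\big(|Px_T|+|Qx_0|\big), \tag{4}
$$
$$
|Wx_T|\le\sqrt T\,|Qx_0|+\tfrac\xi2\big(|Px_T|+|Qx_0|\big). \tag{5}
$$

**Proof of Theorem 1.** First apply Lemma 2 with $h=h_k$. The range of $P$ has dimension at least $k$, and on it (4) gives $|\Phi x_0|\ge h_k^T|x_0|/2$. Hence $\sigma_k(\Phi)\ge h_k^T/2$.

Let $F\in\mathbb R^{d\times k}$ contain the leading $k$ right singular vectors of $\Phi$. The span $\mathcal U$ of the first $k$ columns of $U_0$ can be realized as the range of a standard Gaussian matrix $G\in\mathbb R^{d\times k}$ independent of $\Phi$. Then $F^\top G$ is a standard Gaussian $k\times k$ matrix.

The distance from each column of $F^\top G$ to the span of the others is distributed as $|\mathcal N(0,1)|$. The inverse squares of these distances sum to $\|(F^\top G)^{-1}\|_F^2$. A union bound and Markov's inequality therefore give, with probability at least $1-\delta/2$,
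$$
\sigma_{\min}(F^\top G)\ge\frac\delta{4k^{3/2}},\qquad\|G\|_F^2\le\frac{4dk}\delta .
$$
On this event, $|F^\top x_0|\ge e^{-3\ell}|x_0|$ for all $x_0\in\mathcal U$. Thus
$$
|\Phi x_0|\ge\tfrac12e^{-3\ell}h_k^T\,|x_0|\qquad(x_0\in\mathcal U). \tag{6}
$$
In particular, $\Phi$ is injective on $\mathcal U$. The QR step preserves the spans of independent leading columns, so $\operatorname{span}(u_1,\dots,u_k)=\Phi\,\mathcal U$.

Now apply Lemma 2 with $h=e^{-4\ell/T}h_k$. For $x_0\in\mathcal U$, (6) gives
$$
|x_0|\le2e^{-\ell}|x_T|\le\frac{\xi}{4T}|x_T| .
$$
Substituting this in (5) yields $|Wx_T|\le\xi|x_T|$. The total failure probability is at most $2e^{-\ell}+\delta/2\le\delta$. This proves (a).

In part (b), a unit vector $x\in\Phi\,\mathcal U$ has $|Wx|\le1$. Hence
$$
x^\top Hx\ge h-x^\top(hI-H)Qx\ge h\Big(1-\frac1T\Big)\ge h_k\Big(1-\frac{5\ell}T\Big).\qquad\square
$$

### A.1 Supporting proofs

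For $\lambda\ge0$ and integer $n$, define
$$
g_\lambda(n)=\begin{cases}\lambda^n,&\lambda<1,\ n\ge0,\\-\lambda^n,&\lambda\ge1,\ n<0,\\0,&\text{otherwise},\end{cases}
$$
with the convention $0^0=1$.

**Lemma 3.** *For each $\lambda\ge0$, there are row vectors $b_0,\dots,b_{T-1}$ and column vectors $c_1,\dots,c_T$ in $\mathbb C^{2T+1}$ such that $g_\lambda(t-s)=b_tc_s$ and*
$$
|b_t|^2,\ |c_s|^2\le2+\log T,\qquad\Big\|\sum_tb_t^*b_t\Big\|,\ \Big\|\sum_sc_sc_s^*\Big\|\le T+1 .
$$

**Proof.** Let $m=2T+1$. For $|j|\le T$, put
$$
\omega_j=2\pi j/m,\qquad \hat g_j=\sum_{|n|\le T}g_\lambda(n)e^{-in\omega_j}.
$$
The nonzero values of $g_\lambda$ form a monotone sequence of one sign, bounded by one in modulus. Hence $|\hat g_j|\le T+1$. For $j\ne0$, summation by parts gives
$$
|\hat g_j|\le\frac1{|\sin(\omega_j/2)|}\le\frac m{2|j|}.
$$
It follows that $m^{-1}\sum_j|\hat g_j|\le2+\log T$.

Choose any complex square roots, and set
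$$
(b_t)_j=(\hat g_j/m)^{1/2}e^{it\omega_j},\qquad(c_s)_j=(\hat g_j/m)^{1/2}e^{-is\omega_j}.
$$
These vectors satisfy the stated norm bounds, and Fourier inversion gives $b_tc_s=g_\lambda(t-s)$. Summed over a full period of length $m$, each of $b_t^*b_t$ and $c_sc_s^*$ gives $\operatorname{diag}(|\hat g_j|)$. The partial sums are no larger in the positive semidefinite order. $\square$

We also use the following matrix moment inequality. It is Theorem A.1 of Chen, Gittens and Tropp (2012), after symmetrization and Hermitian dilation. Let $S_i$ be independent centered complex matrices with both dimensions at most $D$. For $r\ge2$ and $r'=r+\log D$,
$$
\Big(\mathbb E\Big\|\sum_iS_i\Big\|^r\Big)^{1/r}\le C\sqrt{r'V}+Cr'\Big(\mathbb E\max_i\|S_i\|^r\Big)^{1/r}, \tag{7}
$$
where $V=\max\{\|\sum_i\mathbb ES_iS_i^*\|,\ \|\sum_i\mathbb ES_i^*S_i\|\}$.

**Proof of Lemma 2.** Work in an eigenbasis of $H$. Put $J=H/h$ and $Z_t=(A_t-H)/h$. The trajectory $x_t=A_tx_{t-1}/h$ satisfies
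$$
x_t=Jx_{t-1}+f_t,\qquad f_t=Z_tx_{t-1}.
$$

*Forward–backward representation.* Solve for $Qx_t$ forward from time $0$, and for $Px_t$ backward from time $T$:
$$
Qx_t=J^tQx_0+\sum_{s\le t}J^{t-s}Qf_s,\qquad Px_t=J^{t-T}Px_T-\sum_{s>t}J^{t-s}Pf_s . \tag{8}
$$
Negative powers are taken only on the range of $P$, where $J\succeq I$.

Take the direct sum of the factorizations in Lemma 3 over the eigenvalues of $J$. This gives deterministic matrices $B_t$ and $C_s$ that obey the same bounds in operator norm. Define
$$
y=Qx_0+Px_T,\qquad z=\sum_sC_sf_s,\qquad Y_t=J^tQ+J^{t-T}P .
$$
Then $\|Y_t\|\le1$, and (8) reads $x_t=B_tz+Y_ty$ for $0\le t<T$.

*Reduction to one random matrix.* Set
$$
\widetilde B_s=\begin{bmatrix}B_{s-1}&Y_{s-1}\end{bmatrix},\qquad
\widetilde C_s=\begin{bmatrix}C_s\\J^{-s}P\\WJ^{T-s}Q\end{bmatrix},\qquad
K=\sum_{s=1}^T\widetilde C_sZ_s\widetilde B_s .
$$
The matrix $K$ does not depend on the trajectory. Since $f_s=Z_s\widetilde B_s(z,y)$, equation (8) at $t=0$ and $t=T$ gives
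$$
K\begin{bmatrix}z\\y\end{bmatrix}=\begin{bmatrix}z\\J^{-T}Px_T-Px_0\\Wx_T-WJ^TQx_0\end{bmatrix}.
$$
Suppose that $\|K\|\le\xi/2$. The squared norm of the right side is then at most $|z|^2+\xi^2|y|^2/4$. Cancelling $|z|^2$ shows that each of the last two blocks has norm at most $\xi|y|/2$. As $\|W\|\le\sqrt T$, this proves (4) and (5) for all trajectories at once.

*Bounding $K$.* For $0\le\lambda<1$, we have
$$
(1-\lambda)\lambda^{2n}\le\frac1{n+1},\qquad \sum_{n\ge0}(1-\lambda)\lambda^{2n}\le1 .
$$
Together with Lemma 3, these give, for either choice of $W$,
$$
\|\widetilde B_s\|^2\le2\ell,\qquad\|\widetilde C_s\|^2\le2\ell+\frac T{T-s+1},
$$
$$
\Big\|\sum_s\widetilde B_s^*\widetilde B_s\Big\|\le3T,\qquad\Big\|\sum_s\widetilde C_s\widetilde C_s^*\Big\|\le4T .
$$
In part (a), we also have $\|\widetilde C_s\|^2\le3\ell$.

The matrix $K$ is the sum of the $NT$ independent centered matrices
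$$
S_{s,j}=\frac{\widetilde C_s(\widehat A_{s,j}-H)\widetilde B_s}{Nh}.
$$
Their two variances satisfy
$$
\Big\|\sum_{s,j}\mathbb ES_{s,j}S_{s,j}^*\Big\|\le\frac v{Nh^2}\Big\|\sum_s\|\widetilde B_s\|^2\,\widetilde C_s\widetilde C_s^*\Big\|\le\frac{8vT\ell}{Nh^2},
$$
$$
\Big\|\sum_{s,j}\mathbb ES_{s,j}^*S_{s,j}\Big\|\le\frac v{Nh^2}\Big\|\sum_s\|\widetilde C_s\|^2\,\widetilde B_s^*\widetilde B_s\Big\|\le\frac v{Nh^2}\Big(6T\ell+2\ell\sum_s\frac T{T-s+1}\Big)\le\frac{CvT\ell^2}{Nh^2}.
$$

Let $b'=b$ in part (a) and $b'=b\sqrt T$ in part (b). Since $(NT)^{1/\ell}\le e$,
$$
\Big(\mathbb E\max_{s,j}\|S_{s,j}\|^\ell\Big)^{1/\ell}\le\frac{C\ell b'}{Nh}.
$$
The dimensions of $K$ are at most $d(2T+3)$. Applying (7) with $r=\ell$, and then using (2) and $h\ge h_k/e$, gives
$$
(\mathbb E\|K\|^\ell)^{1/\ell}\le C\sqrt{\frac{vT\ell^3}{Nh^2}}+\frac{C\ell^2b'}{Nh}\le\frac\xi{2e}.
$$
Markov's inequality now gives $\mathbb P(\|K\|>\xi/2)\le e^{-\ell}$. $\square$

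## B Proofs for the Rates of the Two Updates

**Proof of Lemma 1.** We have
$$
\operatorname{tr}(H\widehat\Omega^{-1})=\frac{\operatorname{tr}H-\sum_kr_k}\alpha+\sum_k\frac{r_k}{\hat r_k},\qquad\det\widehat\Omega=\alpha^{d-p}\prod_k\hat r_k .
$$
The formula for the divergence between Gaussians gives
$$
\mathrm{KL}(q_{\widehat\Omega}\,\|\,q_H)=\sum_{j\le d}\phi(h_j)-\sum_{k\le p}\phi(r_k)+\frac12\sum_{k\le p}\Big(\frac{r_k}{\hat r_k}-1-\log\frac{r_k}{\hat r_k}\Big).
$$
By Ky Fan's inequality, $(r_k)_{k\le p}$ is weakly majorized by $(h_k)_{k\le p}$. Since $\phi$ is convex and increasing on $[\alpha,\infty)$, it follows that $\sum_{k\le p}\phi(r_k)\le\sum_{k\le p}\phi(h_k)$. The minimum is therefore attained at the leading eigenvectors with $\hat r_k=h_k$. Subtracting it gives (1). $\square$

**Proof of Theorem 2.** For the Hessian estimate, take $v=L^2$ and $b=L$.

For the Stein estimate, Gaussian integration by parts gives $\mathbb E\widehat A=H$. Write $\theta=\Omega^{-1/2}z$ with $z$ standard normal, and let $\omega_-$ and $\omega_+$ be the extreme eigenvalues of $\Omega$. As a function of $z$, the gradient $\nabla\psi(\theta)$ is centered and $L\omega_-^{-1/2}$-Lipschitz. Hence
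$$
|\nabla\psi(\theta)|\le L\omega_-^{-1/2}(|z|+\sqrt d),\qquad|\Omega\theta|\le\omega_+^{1/2}|z| .
$$
We may thus take $b=CL\sqrt{\kappa_\Omega}\,(d+\ell)$.

For a unit vector $x$, Gaussian concentration gives $\mathbb E(x^\top\nabla\psi)^4\le CL^4\omega_-^{-2}$. By Cauchy–Schwarz, both
$$
\mathbb E\big[|\Omega\theta|^2(x^\top\nabla\psi)^2\big]\quad\text{and}\quad\mathbb E\big[|\nabla\psi|^2(x^\top\Omega\theta)^2\big]
$$
are at most $CL^2\kappa_\Omega d$. These are the quadratic forms of $\mathbb E\widehat A\widehat A^\top$ and $\mathbb E\widehat A^\top\widehat A$. Centering only decreases these matrices, so we may take $v=CL^2\kappa_\Omega d$.

Choose $C_2$ and then $C_1$ large enough. Since $h_k\ge\alpha$, Theorem 1(b) applies in both cases to each $k\le p$, with failure probability $\delta/(2p)$. With probability at least $1-\delta/2$, we then have $r_k\ge(1-\varepsilon)h_k$ for all $k\le p$. By convexity,
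$$
\phi(h_k)-\phi(r_k)\le\varepsilon h_k\phi'(h_k)=\frac{\varepsilon\lambda_k}{2\alpha}.
$$
The first sum in (1) is therefore at most $\varepsilon\tau_p/2$.

For the second sum, use $x-1-\log x\le(x-1)^2/x$ and $r_k,\hat r_k\ge\alpha$. Given $U_T$, the variable $u_k^\top\nabla^2\psi(\theta)u_k-\alpha$ lies in $[0,L]$ and has mean $r_k-\alpha$. The conditional expectation of the second term of (1) is thus at most
$$
\sum_{k\le p}\frac{\operatorname{Var}(\hat r_k\mid U_T)}{2\alpha^2}\le\sum_{k\le p}\frac{L(r_k-\alpha)}{2\alpha^2M}\le\frac{\kappa\tau_p}{2M}.
$$
By Markov's inequality, this term exceeds $\varepsilon\tau_p/2$ with probability at most $\delta/2$.

The query counts are $NT+pM$ in (a) and $pNT+pM$ in (b). $\square$

**Proof of Theorem 3.** Let $P_*$ be a rank-$p$ projector, chosen orthogonal to $U_0$ if the start is fixed. Set
$$
g=\frac18\min\left\{1,\sqrt{\frac{d\log(d/4p)}\Pi}\right\},\qquad H=2\alpha\big(I+(e^g-1)P_*\big),
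$$
and let $\psi(\theta)=\frac12\theta^\top H\theta$. One iteration maps the span of $U$ first to the span of $V=\mathrm{QR}(\sum_j\theta_j\theta_j^\top U)$, and then to the span of $HV$. Write $P_U$ for the projector onto the span of $U$.

*The sampling step.* The matrix $R=\sum_jU^\top\theta_j\theta_j^\top U$ is Wishart with $N_t$ degrees of freedom. The span of $V$ is that of $UR^{1/2}+U_\perp G$, where $G$ is an independent standard Gaussian $(d-p)\times p$ matrix. The matrix $R+G^\top G$ is a sum of $N_t+d-p$ exchangeable rank-one terms. Hence
$$
\mathbb E\operatorname{tr}(P_UP_V)=\mathbb E\operatorname{tr}\big(R(R+G^\top G)^{-1}\big)=\frac{pN_t}{N_t+d-p}.
$$
Invariance under orthogonal maps that preserve the span of $U$ then gives
$$
\mathbb E[P_V\mid U]=(1-\mu_t)P_U+\mu_t\frac pdI,\qquad\mu_t=\frac d{N_t+d-p}.
$$

*The power step.* Since $V^\top H^2V\succeq4\alpha^2I$ and $HP_*H=4\alpha^2e^{2g}P_*$,
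$$
\operatorname{tr}(P_*P_{HV})\le e^{2g}\operatorname{tr}(P_*P_V).
$$

*The recursion.* Let $o_t=\mathbb E\operatorname{tr}(P_*P_{U_t})/p$ and $\bar o_t=\max\{o_t,2p/d\}$, so that $\bar o_0=2p/d$. The two steps give
$$
o_t\le e^{2g}(1-\mu_t/2)\,\bar o_{t-1}.
$$
If $N_t\le d/(8g)$, then $\mu_t\ge4g$ and the factor multiplying $\bar o_{t-1}$ is at most one. Otherwise it is at most $e^{2g}\le\exp(16g^2N_t/d)$. Consequently,
$$
o_T\le\frac{2p}d\exp\Big(\frac{16g^2\Pi}d\Big)\le\frac12 .
$$

By Markov's inequality, $\operatorname{tr}(P_*P_{U_T})\le3p/4$ with probability at least $1/3$. All Rayleigh quotients lie in $[2\alpha,h_1]$, where $\phi'\ge1/(4\alpha)$. On this event, (1) gives
$$
\mathcal E_H\ge\frac1{4\alpha}\cdot2\alpha(e^g-1)\cdot\frac p4\ge\frac{gp}8 .
$$
Finally, $\tau_p=p(2e^g-1)\le2p$. $\square$

## C Proof of the Lower Bound for All Algorithms

**Proof of Theorem 4.** Set
$$
n=2p,\qquad m=\lceil s\rceil+2,\qquad a=c_0\sqrt{p/\Pi},
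$$
where $c_0\le1$ is a small absolute constant chosen in Step 3. Constants $C_m$ depend only on $m$.

*Step 1: the random posterior.* Let $P_*$ be a uniformly random rank-$p$ projector in $\mathbb R^n$, and put $S=2P_*-I_n$. Independently, let $G=(X+X^\top)/\sqrt2$, where $X$ is a standard Gaussian $n^m\times n^m$ matrix. Define
$$
\Gamma=a\,S\otimes I_n^{\otimes(m-1)}+G/\sqrt n .
$$

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $0$ on $[0,1/2]$ and $1$ on $[1,\infty)$. Let $x$ denote the first $n$ coordinates of $\theta$, and put $w(x)=(x/|x|)^{\otimes m}$. For a constant $\eta\in(0,1/4]$ depending only on $m$, set
$$
\psi(\theta)=\tfrac12|\theta|^2+\tfrac12|x|^2+\eta f(x),\qquad f(x)=\chi(|x|)\,|x|^2\,w(x)^\top\Gamma w(x).
$$
This function is smooth and even.

On the unit sphere, the Gaussian process $u\mapsto w(u)^\top Gw(u)$ has covariance $2(u\cdot u')^{2m}$. Its increments have variance at most $4m|u-u'|^2$. The Sudakov–Fernique inequality bounds its expected supremum by $2\sqrt{mn}$. The expected supremum of its absolute value is therefore at most $6\sqrt{mn}$.

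So, with probability at least $0.99$, the homogeneous polynomial $(x^{\otimes m})^\top\Gamma x^{\otimes m}$ is bounded by $1+600\sqrt m$ on the unit sphere. By polarization, its first two derivatives are then bounded there by $C_m$, independently of $n$. Homogeneity and the product rule give $\sup_x\|\nabla^2f\|\le C_m$.

Choose $\eta$ so that $\eta\sup_x\|\nabla^2f\|\le1/2$ on this event, and call such an instance *valid*. A valid instance has $I\preceq\nabla^2\psi\preceq3I$, and the leading $n\times n$ block of its Hessian is at least $\frac32I_n$.

*Step 2: the target is close to the planted matrix.* Let
$$
H_0=\operatorname{diag}(2I_n+2\eta aS,\ I_{d-n}).
$$
Fix a precision $I\preceq\Omega'\preceq3I$ that may depend on $S$ but not on $G$. Under $q_{\Omega'}$, we have $x\sim\mathcal N(0,\Sigma)$ with $I/3\preceq\Sigma\preceq I$. The only nonzero block of $H(\Omega')-H_0$ is $\eta(R_1+R_2)$, where
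$$
R_1=a\,\mathbb E_x\nabla^2\big[(\chi(|x|)-1)\,x^\top Sx\big]
$$
and, by Gaussian integration by parts,
$$
R_2=n^{-1/2}\,\mathbb E_x\Big[\chi(|x|)\,|x|^2\,w^\top Gw\,\big(\Sigma^{-1}xx^\top\Sigma^{-1}-\Sigma^{-1}\big)\Big].
$$

The integrand of $R_1$ is bounded in operator norm and supported in the unit ball. Thus
$$
\|R_1\|_F\le Ca\sqrt n\;\mathbb P(|x|\le1)=o(a\sqrt p)\qquad(p\to\infty).
$$

For $R_2$, take an independent copy $x'$ of $x$, and write $u,u'$ for their directions. Since $\Sigma$ has condition number at most $3$, comparison with a uniform direction gives $\mathbb E(u\cdot u')^{4m}\le C_mn^{-2m}$. By Cauchy–Schwarz,
$$
\mathbb E_G\|R_2\|_F^2\le\frac2n\,\mathbb E\Big[(u\cdot u')^{2m}|x|^2|x'|^2(9|x|^2+3\sqrt n)(9|x'|^2+3\sqrt n)\Big]\le C_mn^{3-m}.
$$
Since $\Pi\le p^s$, we have $n^{3-m}\le p^{1-s}\le a^2/c_0^2$. Markov's inequality now gives
$$
\|H(\Omega')-H_0\|_F=o(\eta a\sqrt p)\quad\text{in probability}, \tag{9}
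$$
uniformly in $d$, $\Pi$ and $\Omega'$.

Next consider $\Omega_*$ for a valid instance. For $D\succ0$, the divergence from $\mathcal N(0,D^2)$ to the posterior equals
$$
\mathbb E\psi(Dz)-\log\det D,\qquad z\sim\mathcal N(0,I),
$$
up to a constant. This function is $1$-strongly convex in the Frobenius norm. Its gradient is the symmetric part of $(H(D^{-2})-D^{-2})D$. The minimizer $D_*=\Omega_*^{-1/2}$ therefore satisfies $\Omega_*=H(\Omega_*)$, so $I\preceq\Omega_*\preceq3I$.

Evaluating the gradient at $D_0=H_0^{-1/2}$ gives
$$
\|\Omega_*-H_0\|_F\le18\,\|D_*-D_0\|_F\le18\,\|H(H_0)-H_0\|_F .
$$
Apply (9) with $\Omega'=\Omega$ and with $\Omega'=H_0$. For $p\ge p_s$, with probability at least $0.98$, the instance is valid and
$$
\|H-H_0\|_F\le\tfrac14\eta a\sqrt p\qquad\text{for both }H=H(\Omega)\text{ and }H=\Omega_* . \tag{10}
$$

*Step 3: queries reveal little about $S$.* The value and gradient of $\psi$ at $\theta$ can be computed from $\Gamma w(x)$. A Hessian–vector product additionally needs $\Gamma$ applied to one directional derivative of $w$. The algorithm can therefore be simulated with $2\Pi$ adaptive products $\Gamma y_i$. On invalid instances, we stop it within this budget and define its output arbitrarily if necessary. Since $2\Pi\le n^m$, Gram–Schmidt lets us take the $y_i$ orthonormal.

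Let $Q_i$ project onto the orthogonal complement of $y_1,\dots,y_{i-1}$. By symmetry of $\Gamma$, the component $(I-Q_i)\Gamma y_i$ is known from earlier answers. Given $S$ and these answers, $Q_iGQ_i$ has the law of the same Gaussian ensemble on the range of $Q_i$. This follows by induction from orthogonal invariance and the independence of the blocks of $G$.

The new observation $Q_i\Gamma y_i$ is thus conditionally Gaussian. Its mean has norm at most $a$, and its covariance is $(Q_i+y_iy_i^\top)/n$.

Let $\mathbb P$ be the joint law of $S$, the algorithm's randomness and the answers. Let $\mathbb P_0$ be the corresponding law when the signal term is removed from $\Gamma$. The chain rule gives
$$
\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)\le2\Pi\cdot\frac{na^2}2=2c_0^2p^2 .
$$

Write the output as in Lemma 1, and let $B$ be the leading $n\times n$ block of $\widehat P=\sum_ku_ku_k^\top$. Then $\|B\|_F\le\sqrt p$, and under $\mathbb P_0$ the matrix $B$ is independent of $S$. Write $S=OS_0O^\top$ with $S_0$ fixed and $O$ uniform on $SO(n)$. As a function of $O$, the quantity $\operatorname{tr}(SB)$ has mean zero and is $2\sqrt p$-Lipschitz in the Frobenius norm.

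For $n\ge3$, a $1$-Lipschitz function on $SO(n)$ exceeds its mean by $t$ with probability at most $e^{-cnt^2}$ (Meckes, 2019, Theorem 5.17). Hence the event $\mathcal A=\{\operatorname{tr}(SB)>p/2\}$ has $\mathbb P_0(\mathcal A)\le e^{-c_1p^2}$ for an absolute $c_1>0$. Data processing for the indicator of $\mathcal A$ gives
$$
\mathbb P(\mathcal A)\le\frac{\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)+\log2}{c_1p^2}\le0.1,
$$
provided $c_0$ is small enough and $p$ is large enough.

*Step 4: low overlap forces optimization error.* With probability at least $0.88$, the instance is valid, (10) holds and $\mathcal A$ fails. Work on this event, with either choice of $H$. By Ky Fan's inequality, $\sum_{k\le p}h_k\ge\operatorname{tr}(HP_*)$, where $P_*$ is extended by zeros. Therefore
$$
\sum_{k\le p}(h_k-r_k)\ge\operatorname{tr}\big(H(P_*-\widehat P)\big)\ge2\eta a\big(p-\operatorname{tr}(SB)\big)-2\sqrt p\,\|H-H_0\|_F\ge\frac{\eta ap}2 .
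$$

Since $H$ is an average of Hessians, $h_p\ge3/2$. The function
$$
\bar\phi(h)=\max\{\phi(h)-(h-1)/20,\ 0\}
$$
is convex and nondecreasing on $[1,\infty)$, and it equals the first expression in the maximum for $h\ge3/2$. Weak majorization gives $\sum_{k\le p}\bar\phi(r_k)\le\sum_{k\le p}\bar\phi(h_k)$. Together with (1) and $\tau_p\le2p$, this yields
$$
\mathcal E_H(q)\ge\frac1{20}\sum_{k\le p}(h_k-r_k)\ge\frac{\eta c_0}{80}\sqrt{\frac p\Pi}\;\tau_p .
$$

Averaging over the random instance, there is a valid $\psi$ on which this inequality holds for both choices of $H$ with probability at least $1/2$ over the algorithm's randomness. $\square$
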